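# On the Limits of Transparency in Dominant-Strategy Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits a voting mechanism can disclose to its voters while truth-telling remains dominant. Information is measured under independent uniform preferences. Consider an anonymous rule with two voter types, where each voter knows her place in the queue and voting stops once the outcome is determined. Dominance then forces ballot secrecy: whatever the size $n$ of the electorate, in expectation at most $4/\delta^2$ voters move their expectation of a given $\pm1$ ballot by $\delta$. It also limits disclosure to $\frac12\log_2 n+O(1)$ bits per voter on average. Announcing the running tally is incentive compatible. It comes within one bit per voter of the optimum for the counting rule and, when $n$ is large, for majority rule. For proportional representation with a fixed number of parties, we bound disclosure by $O(\log^3 n)$ bits per voter in every incentive compatible gradual mechanism, with no assumption on timing. With three or more parties, one-shot ballots cast in a fixed order permit only $O(1)$ bits per voter, while two-step ballots permit $\Omega(\log n)$.

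**Keywords:** gradual mechanism, dominant strategy, transparency, sequential voting, running tally, ballot secrecy

## 1. Introduction

A designer who runs a mechanism dynamically must decide what the participants see along the way. Wang and Zheng (2026) characterize when such a *gradual mechanism* keeps truth-telling dominant. They call an incentive compatible mechanism *transparent* if splitting any information set would destroy this property. Transparency is a local optimum. It leaves open how much information is disclosed, and whether a different design could disclose far more.

Consider three voters who decide by majority between $0$ and $1$. In a roll call, sincere voting is not dominant. If voter 2 contradicts voter 1 and voter 3 copies voter 2, then voter 1 gets the opposite of what she votes for. Now show each voter only the current score. Voter 2 can still contradict voter 1. But voter 3 then sees a tie in both cases, and she cannot complete the punishment.

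The same reasoning works for any number of voters. Under a running tally, two plays that differ in one ballot cannot cross without meeting, and once they meet they stay together. The tally gives a typical voter about $\frac12\log_2 n$ bits, whereas a roll call gives her about $n/2$. In this paper, we show that dominance allows very little beyond the former.

Section 2 sets up the model. Section 3 presents the bounds for two voter types, and Section 4 treats proportional representation. Section 5 concludes. Proofs are in the appendix. The rest of this introduction outlines the results and relates them to earlier work.

*Outline of results.* Information is measured throughout under independent uniform preferences. We first study *sequential elections* for anonymous rules with two types. The order of voters may depend on earlier ballots and the messages are arbitrary, but each voter knows how many ballots precede hers, and voting stops once the outcome is determined.

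Theorem 1 shows that dominance bounds what the whole electorate learns about any one ballot, independently of $n$. Theorem 2 bounds total information by the entropy of the successive tallies plus $0.84$ bits per voter. For the rule that outputs the vote count, the running tally is therefore within $0.84$ bits per voter of the best sequential election. For majority rule with $n$ large, it is within one bit.

*Sketch of the application.* Theorem 3 concerns proportional representation with $m$ parties, where a voter cares only about her own party's count. For fixed $m$, every incentive compatible gradual mechanism discloses $O(\log^3 n)$ bits per voter, whatever its timing and however reports are divided into steps. Dividing reports into steps matters. For $m\ge3$, it raises attainable disclosure from $O(1)$ bits per voter, the limit for one-shot ballots in a fixed order, to $\Omega(\log n)$.

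*Comparison with Wang and Zheng (2026) and Nagel and Saitto (2025).* These are the closest works. We use the former's model and definition of transparency, and our counting rule extends their four-voter example. Their conditions test a given mechanism or a given refinement, whereas we optimize over mechanisms. The distinction matters: we exhibit two transparent mechanisms for one rule whose information differs by a factor of order $\log n$. Nagel and Saitto show that dominance often requires severe limits on what agents observe, and they propose a weaker solution concept. We keep dominance and measure the limit. We know of no earlier bound on the Shannon information compatible with dominance in these environments.

*Other related literature.* Under perfect information, dominance coincides with the obvious dominance of Li (2017); see Ashlagi and Gonczarowski (2018) and Mackenzie (2020). Few voting rules meet that standard (Bade and Gonczarowski, 2017). The reaction-proofness of Mackenzie and Zhou (2022) lets others react to an agent once her assignment is settled. The running tally allows reactions while the outcome is still open. Dekel and Piccione (2000) study equilibria of sequential voting, and Rubinstein et al. (2021) study the communication cost of dominance. McSherry and Talwar (2007) derive approximate truthfulness from privacy, while Theorem 1 derives privacy from exact truthfulness.

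The non-crossing argument for the tally is elementary, and we claim no priority for it. Our upper bounds adapt reflection coupling (Lindvall and Rogers, 1986) and the couplings with bounded likelihood ratio used in differential privacy (Barthe et al., 2016). They also use an integral representation of divergences (Liese and Vajda, 2006), martingales along decision trees (O'Donnell and Servedio, 2007), and the entropy argument behind Chang's inequality (Impagliazzo, Moore and Russell, 2014).

## 2. Framework

### 2.1 Environments

There are $n\ge2$ voters, $N=\{1,\dots,n\}$. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

In a *binary rule*, each type $\theta_i$ is $0$ or $1$, and the outcome is $\varphi(|\theta|)$. Here $|\theta|$ counts the ones and $\varphi$ is real-valued, nondecreasing and nonconstant. Type $1$ strictly prefers higher outcomes, and type $0$ strictly prefers lower ones. The *counting rule* has $\varphi(k)=k$. *Majority rule* has $n$ odd and $\varphi(k)=\mathbf 1[k>n/2]$.

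In the *proportional rule*, each type is one of $m\ge2$ parties. The outcome is the vector $(n_1(\theta),\dots,n_m(\theta))$ of party counts, and type $c$ ranks outcomes by $n_c$. For $m=2$ this is the counting rule.

### 2.2 Gradual Mechanisms and Their Information

A gradual mechanism is a finite game form with perfect recall and no chance moves. At each decision node, a voter's actions partition the set of types consistent with her earlier reports. Play ends only when the reports determine the outcome of the rule. We ignore moves with a single action.

The mechanism is *incentive compatible* if truth-telling is weakly dominant. Equivalently (Wang and Zheng, 2026, Proposition 2), whenever the truthful paths of $\theta$ and $\theta'$ are consistent with one strategy profile $s_{-j}$, type $\theta_j$ weakly prefers the outcome at $\theta$ to that at $\theta'$. An incentive compatible mechanism with one mover at a time is *transparent* if no illuminating transformation, that is, no splitting of an information set, leaves it incentive compatible.

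For an information set $v$ of voter $i$, let $\Theta_{-i}(v)$ be the set of profiles of other voters that are consistent with some history in $v$. Let $\mu$ be the uniform distribution, and let $v_i(\theta)$ be $i$'s last information set on the truthful path of $\theta$.

**Definition 1.** The *information* of a gradual mechanism $G$ is
$$J(G)=\sum_{i\in N}\mathbb E\log\frac1{\mu\big(\Theta_{-i}(v_i(\theta))\big)},$$
where $\theta$ is uniform and a voter who never moves contributes zero.

Thus $J(G)/n$ is the average number of bits a voter knows about the others when she completes her report. The prior is used only for measurement and plays no role in incentives.

For a binary rule, each voter moves at most once, and simultaneous moves can be ordered without changing anyone's information. If $\rho_v$ is the probability of reaching $v$, then
$$J(G)=\sum_v\rho_v\log(1/\rho_v).\tag{1}$$

**Definition 2.** A *sequential election* is a gradual mechanism for a binary rule in which:

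1. one voter moves at a time;
2. play stops as soon as the outcome is determined;
3. all histories in an information set have the same length.

Condition 2 excludes disclosures made after ballots have ceased to matter. Condition 3 holds under any fixed order, and it also permits adaptive orders. The *running tally* $T$ calls voters in index order and tells each the number of ones cast so far.

### 2.3 Preliminary Results

A history of a sequential election is a binary string $h$, with length $\ell(h)$ and tally $|h|$. It is nonterminal exactly when $\varphi(|h|)<\varphi(|h|+n-\ell(h))$.

Give each nonterminal history its information set as a *label*. Give every other string of length $\ell<n$ a dummy label $*_\ell$. For distinct strings of equal length, write $h\lhd h'$ if:

- at their first difference, $h$ has $0$ and $h'$ has $1$;
- at every later difference, the two preceding prefixes have different labels.

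For nonterminal histories, this says that one voter changed her ballot and every other change was a reaction.

**Proposition 1.** *A sequential election is incentive compatible if and only if any two strings $h\lhd h'$ of length less than $n$ with $|h|=|h'|$ have the same label. In that case $|h'|\ge|h|$ whenever $h\lhd h'$.*

**Proposition 2.** *For every binary rule, the running tally is incentive compatible and transparent. For the counting rule, so is the fixed-order election that shows the last voter all ballots and shows the others nothing.*

For the counting rule with three voters, these two elections have $J=2.5$ and $J=2$. The roll call has $J=3$ and is not incentive compatible. As $n$ grows, the two transparent elections move apart: the first has $J=\frac n2\log n+O(n)$ and the second has $J=n-1$.

## 3. Bounds on Disclosure

We first bound the information released about one ballot, and then add up over ballots.

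### 3.1 Ballot Secrecy

Fix a voter $j$. For an information set $v$, let
$$\beta_v=\mathbb E[\,2\theta_j-1\mid v\text{ is reached}\,].$$
The voter at $v$ assigns probability $(1+\beta_v)/2$ to $\theta_j=1$.

**Theorem 1.** *In an incentive compatible sequential election, for every voter $j$ and every $\delta\in(0,1)$,*
$$\sum_v\rho_v\,(|\beta_v|-\delta)^+\le\frac1\delta-\delta .$$
*In particular, the expected number of voters who move at an information set with $|\beta_v|\ge\delta$ is at most $4/\delta^2$.*

The order $1/\delta^2$ cannot be improved. Under the running tally for the counting rule, voter $t+1$ holds $|\beta_v|\ge1/\sqrt t$ about the first ballot with probability bounded away from zero.

To see the idea, compare the plays after the two ballots of voter $j$. Whenever a later voter can tell the plays apart, we let her vote in nearly opposite ways in them, with a small bias toward closing the gap between the tallies. By Proposition 1, the plays become indistinguishable when the gap closes. The bias makes this happen after $O(1/\delta)$ reactions on average. It also distorts probabilities very little, because the accumulated likelihood ratio is controlled by the gap, which cannot become negative.

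Condition 3 of Definition 2 cannot simply be dropped. Take $\varphi(k)=\mathbf 1[k\ge n/8]$ and give every voter a single information set, so that truth-telling is dominant. Call the voters in increasing order if voter 1 votes $1$, and in decreasing order otherwise. About $n/4$ voters are called, and they infer the first ballot almost surely from being called.

### 3.2 Near-Optimality of the Running Tally

Let $H_t$ be the entropy in bits of the binomial distribution $\mathrm{Bin}(t,\frac12)$, and put
$$B_n=\sum_{t=0}^{n-1}H_t=\tfrac n2\log n+O(n).$$

**Theorem 2.** *Every incentive compatible sequential election $G$ satisfies*
$$J(G)\le B_n+0.84\,n .$$
*The running tally has $J(T)=B_n$ for the counting rule, and $J(T)=B_n-O(\sqrt n\log n)$ for majority rule.*

Hence no incentive compatible sequential election improves on the running tally by a full bit per voter. This holds for the counting rule at every $n$, and for majority rule at all large $n$. A designer may show a few voters much more, but only by showing the others less.

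## 4. An Application to Proportional Representation

We now allow every gradual mechanism for the proportional rule. Voters may report in several steps, move simultaneously, and be uncertain about when they are called. A mechanism is *one-shot* if it calls the voters in a fixed order and each reports her party in a single move.

**Theorem 3.** *Consider the proportional rule with $m$ parties.*

1. *Every incentive compatible gradual mechanism has $J(G)=O(m^4\,n\log^3n)$. If $m=2$, then $J(G)=O(n\log^2n)$.*
2. *If $m\ge3$, every incentive compatible one-shot mechanism has $J(G)\le6mn$.*
3. *Some incentive compatible gradual mechanism, in which each voter moves at most twice, has*
$$J(G)\ge\frac{\lfloor m/2\rfloor}{m}\,n\log n-O_m(n).$$

Part 1 needs a different argument from Theorem 1. Two plays may now call the voters in opposite orders, so there is no common clock along which a gap can close. The proof instead couples whole profiles and pays logarithmic factors for doing so.

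Part 2 reflects a change at three parties. If a voter can see whether $j$ chose $a$ or $b$, and she herself votes for a third party, then dominance requires $j$'s choice to be hidden from everyone after her.

Part 3 avoids this by asking gradually. Divide the parties into two-party blocs, with one singleton bloc if $m$ is odd. All voters first name their blocs simultaneously. Then, in index order, each member of a two-party bloc is told how many votes the first party of her bloc has received so far, and she chooses within the bloc. By the time she learns anything, she can no longer vote for a third party.

## 5. Conclusion

In sequential elections, dominance limits both what is learned about each ballot and what is learned in total. For the counting and majority rules, the running tally nearly exhausts the total. For proportional representation with a fixed number of parties, disclosure per voter is polylogarithmic in every incentive compatible gradual mechanism.

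We have not determined whether the running tally is exactly optimal, nor the sharp constant under non-uniform priors. Majority rule without condition 3 of Definition 2 remains open. So does the gap between $\log n$ and the upper bounds of Theorem 3.

## Appendix. Proofs

Entropy and mutual information are measured in nats in this appendix. The quantities $J$, $H_t$ and $B_n$ remain in bits.

### A.1 Proofs for Section 2

**Proof of Proposition 1.** *"If" part.* Along two strings $h\lhd h'$, the lead of $h'$ is $1$ after the first difference, and it changes by at most $1$ per step. When the lead is $0$ the labels agree, so the next entries agree. Hence $|h'|\ge|h|$.

Fix $j$ and $s_{-j}$ under which $j$ is called. Take the plays that follow her ballots $0$ and $1$, and pad them with zeros to length $n$. The resulting strings satisfy $h\lhd h'$. Their outcomes are $\varphi(|h|)\le\varphi(|h'|)$, so truth-telling is optimal for both types.

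*"Only if" part.* Suppose $h\lhd h'$ have length $\ell<n$, common tally $k$, and different labels. Whether a string is nonterminal depends only on its length and tally, so both are nonterminal. Choose $q$ with $k<q\le k+n-\ell$ and $\varphi(q-1)<\varphi(q)$. Let $j$ be the voter at the first difference, and define $s_{-j}$ as follows:

- before position $\ell+1$, follow $h$ and $h'$;
- vote $1$ at $h$ and $0$ at $h'$;
- vote $1$ at the next $q-k-1$ positions, and $0$ afterwards.

This is a strategy profile, by the definition of $\lhd$ and condition 3. Voter $j$ obtains $\varphi(q)$ by voting $0$ and $\varphi(q-1)$ by voting $1$, so truth-telling is not dominant. ∎

**Proof of Proposition 2.** The running tally satisfies the condition of Proposition 1 by definition. The strings in one of its information sets are connected by transpositions of adjacent entries. Any splitting therefore separates some $u01w$ from $u10w$. These have equal tallies, and $u01w\lhd u10w$, so the condition fails.

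In the second election, nonterminal histories $h\lhd h'$ differ in exactly one entry, so the condition holds vacuously. A splitting must concern a voter before the last, and it separates some $u\lhd u'$ that differ in one entry. Extend $u1$ and $u'0$ by zeros to length $n-1$. The extensions are related by $\lhd$ and have equal tallies, but the last voter distinguishes them. ∎

### A.2 Proofs for Section 3

Fix a nonterminal history $h$. For an information set $v$ at a later position, let $\rho^b_v$ be the probability of reaching $v$ from $hb$. Define
$$\rho_v(h)=\frac{\rho^0_v+\rho^1_v}2,\qquad \beta_v(h)=\frac{\rho^1_v-\rho^0_v}{\rho^1_v+\rho^0_v},\qquad S_h(\delta)=\sum_v\rho_v(h)\big(|\beta_v(h)|-\delta\big)^+.$$
For all other $v$, set $\rho_v(h)=0$. Terms with $\rho_v(h)=0$ are omitted.

**Lemma 1.** *In an incentive compatible sequential election, let $\tau=n-\ell(h)-1$. Then $S_h(\delta)\le(1-\delta^2)/\delta$ for $\delta\in(0,1)$, and $S_h(0)\le2\sqrt{2\tau/\pi}$.*

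**Proof.** Fix a set $A$ of information sets. Put $U(u)=0$ for strings of length $n$. For shorter strings put
$$U(u)=\mathbf 1[\text{the label of }u\text{ is in }A]+\tfrac12U(u0)+\tfrac12U(u1).$$
Then $U(hb)=\sum_{v\in A}\rho_v^b$.

Fix $r>1$ and let $K=2r/(r-1)$. We claim that if $u\lhd u'$ and $D=|u'|-|u|$, then
$$U(u')\le r^DU(u)+KD.\tag{2}$$
Proposition 1 gives $D\ge0$, so (2) holds at length $n$. We proceed by backward induction on length.

If $u$ and $u'$ have the same label, average (2) over the pairs $(u0,u'0)$ and $(u1,u'1)$, and use $r^D\ge1$.

If the labels differ, then $D\ge1$ by Proposition 1, and $ub\lhd u'b'$ for all $b,b'\in\{0,1\}$. The induction hypothesis gives
$$U(u'0)\le r^{D-1}U(u1)+K(D-1),$$
$$U(u'1)\le\tfrac1r\big[r^{D+1}U(u0)+K(D+1)\big]+\big(1-\tfrac1r\big)\big[r^DU(u1)+KD\big].$$
Adding these and using $K(1-1/r)=2$, we obtain
$$U(u'0)+U(u'1)\le r^D\big[U(u0)+U(u1)\big]+2KD-2.$$
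The indicator in $U(u')$ is at most $1$, so (2) follows.

Apply (2) to $h0\lhd h1$, with $r=(1+\delta)/(1-\delta)$ and $A=\{v:\rho_v^1>r\rho_v^0\}$. Since $K=(1+\delta)/\delta$,
$$\sum_v\rho_v(h)\big(\beta_v(h)-\delta\big)^+=\frac{1-\delta}2\sum_v(\rho^1_v-r\rho^0_v)^+\le\frac{1-\delta^2}{2\delta}.$$
The condition in Proposition 1 is unchanged when $0$ and $1$ are exchanged. The same bound therefore holds for $-\beta_v(h)$, which proves the first assertion.

For the second, let $\sigma_D$ be the time at which a simple random walk started at $D$ hits zero, and put $w_t(D)=\mathbb E\min(\sigma_D,t)$. This is nondecreasing in $t$, and for $D\ge1$,
$$w_t(D)=1+\tfrac12w_{t-1}(D-1)+\tfrac12w_{t-1}(D+1).$$
Backward induction gives $|U(u')-U(u)|\le w_{n-\ell(u)}(D)$. When the labels agree, use the same pairs as before. When they differ, use $(u1,u'0)$ and $(u0,u'1)$. It follows that
$$S_h(0)=\tfrac12\sum_v|\rho_v^1-\rho_v^0|\le w_\tau(1).$$

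By the reflection principle, $\Pr(\sigma_1>t)=2^{-t}\binom t{\lfloor t/2\rfloor}$, which is at most $\sqrt{2/(\pi t)}$ for $t\ge1$. For $\tau\ge1$, convexity gives $\sum_{t=1}^{\tau-1}t^{-1/2}\le2\sqrt\tau-\sqrt2$. Hence
$$w_\tau(1)\le1+\sqrt{2/\pi}\,\big(2\sqrt\tau-\sqrt2\big)\le2\sqrt{2\tau/\pi}.$$
The case $\tau=0$ is trivial. ∎

**Proof of Theorem 1.** Let $h$ range over the histories at which $j$ moves. Until $j$ has voted, the play is independent of $\theta_j$. Therefore
$$\rho_v\beta_v=\sum_h2^{-\ell(h)}\rho_v(h)\beta_v(h),\qquad \rho_v\ge\sum_h2^{-\ell(h)}\rho_v(h).$$
These imply
$$\sum_v\rho_v(|\beta_v|-\delta)^+\le\sum_h2^{-\ell(h)}S_h(\delta).$$
Since $\sum_h2^{-\ell(h)}\le1$, Lemma 1 gives the first assertion. For the second, apply the first at $\delta/2$. ∎

**Proof of Theorem 2.** Let $\psi(x)=x\ln x$. For each $v$, the conditional probability of reaching $v$ is a martingale along the play. It starts at $\rho_v$ and ends in $\{0,1\}$, where $\psi$ vanishes. Summing the expected increments of $\psi$ gives
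$$-\psi(\rho_v)=\sum_h2^{-\ell(h)}\rho_v(h)\,\Phi(\beta_v(h)),$$
where $h$ ranges over nonterminal histories and
$$\Phi(\beta)=\frac{\psi(1+\beta)+\psi(1-\beta)}2=\int_0^1\frac{(|\beta|-\delta)^+}{1-\delta^2}\,d\delta .$$
The last equality holds because $\Phi(0)=\Phi'(0)=0$ and $\Phi''(\beta)=1/(1-\beta^2)$. By (1),
$$J(G)\ln2=\sum_h2^{-\ell(h)}E_h,\qquad E_h=\int_0^1\frac{S_h(\delta)}{1-\delta^2}\,d\delta.\tag{3}$$

We show that $E_h\le(H_\tau+0.84)\ln2$, where $\tau=n-\ell(h)-1$. If $\tau=0$, then $E_h=0$. If $\tau=1$, then $\sum_v\rho_v(h)\le1$ and $\Phi\le\ln 2$, so $E_h\le H_1\ln2$.

For $\tau\ge2$, put $\delta_0=\sqrt{\pi/(2\tau)}<1$. Lemma 1 gives $S_h(0)\le2/\delta_0$ and $S_h(\delta_0)\le(1-\delta_0^2)/\delta_0$. As $S_h$ is convex, for $z\in[0,1]$,
$$\delta_0\,S_h(z\delta_0)\le2-z-\delta_0^2z\le(2-z)(1-\delta_0^2z^2).$$
Thus $[0,\delta_0]$ contributes at most $\int_0^1(2-z)\,dz=\frac32$ to $E_h$. By Lemma 1, $[\delta_0,1]$ contributes at most $\ln(1/\delta_0)$. Therefore
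$$E_h\le\tfrac12\ln(2\tau/\pi)+\tfrac32.$$

Harremoës and Vignat (2003) prove that $4^{H_{s+t}}\ge4^{H_s}+4^{H_t}$ for positive integers $s,t$. Since $H_1=1$, this gives $H_\tau\ln2\ge\frac12\ln(4\tau)$. Hence
$$E_h-H_\tau\ln2\le\tfrac32-\tfrac12\ln(2\pi)<0.84\ln2.$$
The histories of each length have total weight at most $1$ in (3). Summing over lengths proves the upper bound.

For the counting rule, voter $t+1$ observes a $\mathrm{Bin}(t,\frac12)$ variable, so $J(T)=B_n$.

For majority rule, let $d_t$ be the probability that the first $t$ ballots determine the outcome. This event requires a margin greater than $n-t$, so Hoeffding's inequality gives $d_t\le2e^{-(n-t)^2/(2n)}$. The omitted tallies at time $t$ number at most $n$, and they contribute at most
$$d_t\log(n/d_t)\le d_t\log n+2\sqrt{d_t}$$
to $H_t$. Summing over $t$ gives $0\le B_n-J(T)=O(\sqrt n\log n)$. ∎

### A.3 Proofs for Section 4

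The next lemma replaces Lemma 1 when there is no common clock.

**Lemma 2.** *Consider two decision trees on $\{0,1\}^F$, each of which queries every coordinate exactly once. On input $x$, the first assigns coordinate $i$ a label $a_i(x)\in\{0,1\}$ determined by the answers preceding its query. The second likewise assigns $b_i(y)$ on input $y$. Suppose that*
$$x_i=y_i\ \text{ for all }i\text{ with }a_i(x)=b_i(y)\quad\Longrightarrow\quad|x|\le|y|+1.\tag{4}$$
*Let $Q=\sum_ia_i(x)$ and $Q'=\sum_ib_i(y)$. For uniform inputs and $\delta\in(0,1)$,*
$$(1-\delta)\,\mathbb EQ'-(1+\delta)\,\mathbb EQ\le\frac4\delta\ln\frac1\delta .$$
*The same holds with $Q$ and $Q'$ exchanged.*

**Proof.** Write $\xi_i=2x_i-1$, $\eta_i=2y_i-1$ and $r=(1+\delta)/(1-\delta)$. On the pairs $(x,y)$ satisfying the premise of (4), define
$$P(x,y)=2^{-|F|}\prod_{i:\,a_i\ne b_i}\frac{1+\delta\xi_i}2,\qquad P'(x,y)=2^{-|F|}\prod_{i:\,a_i\ne b_i}\frac{1+\delta\eta_i}2 .$$

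The measure $P$ is the law of the following experiment. Draw $y$ uniformly, and then generate $x$ down its tree. Copy $y_i$ if $a_i=b_i$, and otherwise draw $\xi_i$ with mean $\delta$. The measure $P'$ is the same experiment with the two roles reversed. So $y$ is uniform under $P$, and $x$ is uniform under $P'$.

By (4), $P'/P=r^{|y|-|x|}\ge1/r$. Hence $R=rP'-P$ is a nonnegative measure of mass $r-1$, and $R\le rP'$.

Under $P$, condition on $y$ and on the answers preceding the query of $x_i$. This gives
$$\mathbb E_P[(1-a_i)\xi_i]=\mathbb E_P[(1-a_i)(1-b_i)\eta_i]+\delta\,\mathbb E_P[(1-a_i)b_i].$$
Also $\mathbb E_P[(1-b_i)\eta_i]=0$, because $y$ is uniform and $b_i$ is determined before $y_i$ is read. Rearranging,
$$\delta\,\mathbb E_P[b_i-a_i]=\mathbb E_P\xi_i-\mathbb E_P\big[a_i\xi_i-a_i(1-b_i)(\eta_i-\delta)\big].$$
Put
$$M_1=\sum_ia_i\xi_i,\qquad M_2=\sum_ia_i(1-b_i)(\eta_i-\delta),\qquad M=M_1-M_2.$$
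By (4), $\sum_i\mathbb E_P\xi_i=2\,\mathbb E_P(|x|-|y|)\le2$. Therefore
$$\delta\,\mathbb E_P[Q'-Q]\le2-\mathbb E_PM.\tag{5}$$

Under $P'$, the sum $M_1$ is a martingale along the first tree. Given $x$, the sum $M_2$ is a martingale along the second. In both sums, only coordinates with $a_i=1$ contribute, and each increment has conditional range of length at most $2$. Hence $\mathbb E_{P'}M=0$, and Hoeffding's lemma gives
$$\mathbb E_{P'}\big[e^{-\delta M_2}\mid x\big]\le e^{\delta^2Q/2},\qquad\mathbb E_{P'}\,e^{\delta M_1-\delta^2Q/2}\le1 .$$
So $W=M-\delta Q$ satisfies $\mathbb E_{P'}e^{\delta W}\le1$.

Combining (5) with $\mathbb E_{P'}M=0$ yields
$$\delta\big(\mathbb E_PQ'-r\,\mathbb E_{P'}Q\big)\le2+\int W\,dR .$$
Jensen's inequality for the probability measure $R/(r-1)$, together with $R\le rP'$, gives
$$\int W\,dR\le\frac{r-1}\delta\ln\frac r{r-1}=\frac2{1-\delta}\ln\frac{1+\delta}{2\delta}\le\frac{2}{1-\delta}\ln\frac1\delta.$$
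Multiply the resulting bound by $(1-\delta)/\delta$ and use $1-\delta\le\ln(1/\delta)$. This proves the first assertion. Complementing all inputs and exchanging the trees preserves (4), which proves the second. ∎

We also use the following inequality. Let $\theta_j$ be uniform on $m$ parties, let $g$ be a finite random variable, and write $p^e_v=\Pr(g=v\mid\theta_j=e)$. For any party $c$,
$$I(\theta_j;g)\le\sum_{e\ne c}\sum_v\frac{(p^e_v-p^c_v)^2}{p^e_v+p^c_v}.\tag{6}$$
To see this, let $\bar p$ be the average of the $p^e$. Bounding relative entropy by $\chi^2$ gives $I\le\sum_v\sum_e(p^e_v-\bar p_v)^2/(m\bar p_v)$. Replacing $\bar p_v$ by $p_v^c$ in the numerator can only increase the sum over $e$. Finally, $m\bar p_v\ge p_v^e+p_v^c$ for $e\ne c$.

Now take a gradual mechanism for the proportional rule and two parties $c\ne d$. The profiles $(c,\theta_{-i})$ and $(d,\theta_{-i})$ have different outcomes, so their truthful paths diverge at a move of voter $i$. Let $g_i^{cd}(\theta_{-i})$ be her information set at that move.

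**Lemma 3.** *Suppose the mechanism is incentive compatible. Fix $j$, a set $F\subseteq N\setminus\{j\}$, and the types outside $F\cup\{j\}$. Let the remaining types be independent, with $\theta_j$ uniform on all parties and the types in $F$ uniform on $\{c,d\}$. Then*
$$\sum_{i\in F}I(\theta_j;g_i^{cd})\le(m-1)(4+8\ln^2n).$$

**Proof.** Code $c$ as $1$ and $d$ as $0$ on $F$. For a fixed $\theta_j$, truthful play defines a decision tree on $\{0,1\}^F$. It queries $i$ when she reaches a move that separates $c$ from $d$, taking simultaneous queries in index order. Every coordinate is queried exactly once, and $g_i^{cd}$ is determined by the preceding answers.

Fix $e\ne c$. Use the tree for $\theta_j=e$ on input $x$, and the tree for $\theta_j=c$ on input $y$. Given a set $A$ of information sets, label coordinate $i$ by $\mathbf 1[g_i^{cd}\in A]$ in each tree.

Suppose $x$ and $y$ satisfy the premise of (4). If some voter other than $j$ acted differently at an information set lying on both paths, she would belong to $F$ and have $x_i\ne y_i$. That information set would be her $g_i^{cd}$ on both paths, so her labels would agree, a contradiction. Thus both paths are consistent with one profile $s_{-j}$. Incentive compatibility for type $c$ gives $|y|+1\ge|x|$, and (4) holds.

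Let $v$ range over the information sets of voters in $F$. If $v$ belongs to $i$, let $p^c_v$ and $p^e_v$ be the probabilities of $g_i^{cd}=v$ in the two trees. Put
$$\rho_v=\frac{p^c_v+p_v^e}2,\qquad \beta_v=\frac{p_v^c-p_v^e}{p_v^c+p_v^e}.$$
Apply Lemma 2 with $A=\{v:\beta_v>\delta\}$, and its second assertion with $A=\{v:\beta_v<-\delta\}$. This gives
$$S(\delta):=\sum_v\rho_v(|\beta_v|-\delta)^+\le\frac4\delta\ln\frac1\delta .$$
Also $S(\delta)\le n$. Splitting the following integral at $1/n$, we get
$$\sum_v\frac{(p_v^c-p_v^e)^2}{p_v^c+p_v^e}=2\sum_v\rho_v\beta_v^2=4\int_0^1S(\delta)\,d\delta\le4+8\ln^2n .$$
Now sum (6) over $i\in F$. ∎

**Proof of Theorem 3.** *Part 1.* At $v=v_i(\theta)$, voter $i$ separates her type $c$ from some other type $d$. Hence $v=g_i^{cd}(\theta_{-i})$, and the event $\{g_i^{cd}=v\}$ is contained in $\Theta_{-i}(v)$. Writing $\mathsf H$ for entropy,
$$J(G)\ln2\le\sum_{c<d}\sum_i\mathsf H(g_i^{cd}).$$

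Fix $c,d$ and write $g_i=g_i^{cd}$. Expand $\mathsf H(g_i)$ by the chain rule along a uniformly random order of $N\setminus\{i\}$. For the term of voter $j$, let $K$ consist of $i$ and the voters after $j$. Its size $k$ is uniform on $\{1,\dots,n-1\}$. Given $k$, the set $K$ is uniform among the $k$-subsets of $N\setminus\{j\}$ that contain $i$. A uniform $k$-subset contains $i$ with probability $k/(n-1)$, so
$$\sum_i\mathsf H(g_i)=\sum_j\sum_{k=1}^{n-1}\frac1k\,\mathbb E_K\sum_{i\in K}I\big(\theta_j;g_i\mid\theta_{N\setminus(K\cup\{j\})}\big),\tag{7}$$
where $K$ is now a uniform $k$-subset of $N\setminus\{j\}$.

Given $K$, let $F=\{l\in K:\theta_l\in\{c,d\}\}$. In the term of voter $i$, condition additionally on $F\setminus\{i\}$ and on the types in $K\setminus(F\cup\{i\})$. These variables are independent of $\theta_j$ and of the existing conditioning, so the mutual information cannot decrease.

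The event $i\in F$ has probability $2/m$ and is independent of $\theta_{-i}$. The inner sum in (7) is therefore at most $m/2$ times an average of the sums bounded in Lemma 3. Consequently,
$$J(G)\ln2\le\binom m2\cdot n\,(1+\ln n)\cdot\frac m2\,(m-1)(4+8\ln^2n).$$

If $m=2$, order any simultaneous moves and apply the chain rule along the play instead. A nonterminal history fixes the types of those who have voted and leaves the others uniform. Apply Lemma 3 there, with $j$ the current mover and $F$ the voters still to be called. That history contributes at most $4+8\ln^2n$ times its probability. These probabilities sum to $n$, so $J(G)\ln2\le n(4+8\ln^2n)$.

*Part 2.* Index the voters in the order of play. Call two strings of reports of equal length *equivalent* if every common continuation, including the empty one, leads them to the same information set whenever a voter remains.

Suppose two strings are consistent with one profile $s_{-j}$, voter $j$ reports $c$ in exactly one of them, and they contain equally many votes for $c$. Then they are equivalent. Otherwise, some later voter distinguishes them after a common continuation. Let her vote for $c$ only on the path where $j$ did not, and let all remaining voters choose one fixed party. Then type $c$ of voter $j$ gains by lying.

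Let $u^a$ and $u^b$ differ only in that $j$ reports $a$ in one and $b$ in the other. Suppose the next voter distinguishes them. For any $e\notin\{a,b\}$, the preceding observation gives
$$u^ae\ \sim\ u^ba\ \sim\ u^ab\ \sim\ u^be .$$
The first two equivalences use $c=a$, and the third uses $c=b$.

Fix $\theta_{<j}$, and give the plays with $\theta_j=a$ and $\theta_j=b$ the same uniform later types. Each time a voter distinguishes the plays, with probability $(m-2)/m$ she votes outside $\{a,b\}$, and then nobody after her distinguishes them. The expected number of voters who distinguish them is thus at most $m/(m-2)$.

Let $p_v^a$ and $p_v^b$ be the probabilities of reaching a later information set $v$ in the two plays. Then $\sum_v|p_v^a-p_v^b|\le2m/(m-2)$. If $g_t$ denotes the information set of voter $t$, then (6) gives
$$\sum_{t>j}I(\theta_j;g_t\mid\theta_{<j})\le\frac{2m(m-1)}{m-2}\le4m .$$
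By the chain rule, $J(G)\ln2=\sum_t\mathsf H(g_t)\le4mn$. Hence $J(G)\le6mn$.

*Part 3.* Consider the bloc mechanism of Section 4, and fix $j$ and $s_{-j}$. The other voters' blocs do not depend on $j$'s report. Truth-telling is therefore optimal if her party forms a singleton bloc.

Take a bloc $\{a,b\}$ with first party $a$. Its other members react only to the running count for $a$. The final count $n_a$ thus has one value for all reports of $j$ other than $a$. It is weakly higher when she reports $a$, because the two running counts cannot cross without meeting and then stay together. So truth-telling is optimal for type $a$.

The count $n_b$ is the size of the bloc minus $n_a$. Reporting $b$ maximizes the first term and minimizes the second, so truth-telling is optimal for type $b$.

Finally, voter $i$ belongs to a two-party bloc with probability $2\lfloor m/2\rfloor/m$. She then observes a $\mathrm{Bin}(i-1,1/m)$ variable, each value of which has probability $O_m(i^{-1/2})$. This gives her at least $\frac12\log i-O_m(1)$ bits. Summing over $i$ completes the proof. ∎
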